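# A sharp lower bound for locating stationary delays in nonlinear multistage systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Loxton and Teo showed how to differentiate the cost of a delayed multistage system with respect to its delays and parameters. We ask how often an optimizer must call such a procedure to reach an $\varepsilon$-KKT point in the unit box. The system has at most $N$ stages, its data obey smoothness bounds independent of $N$, and the optimizer sees only costs and gradients. For $N\ge32$ and $\varepsilon\le1/24$, we construct affine systems on which every algorithm, even a randomized one, needs at least
$$\log_2\log_2N+\tfrac1{40}\min\{1/\varepsilon,\log_2N\}-6$$
calls. For a fixed tolerance and fixed numbers of delays and parameters, this bound is asymptotically attained. Although the Lipschitz constant of the gradient can be of order $N$, a randomized algorithm needs only $(1+o(1))\log_2\log_2N$ calls, and a deterministic one needs $O(\log\log N)$. The reason is that the delay derivatives have Fourier norms bounded independently of $N$. Conversely, every function of Fourier norm at most one is a uniform limit of delay derivatives.

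**Keywords** Multistage system · Time-delay system · Oracle complexity · Wiener algebra

## 1 Introduction

In a *delayed multistage system*, the state is driven by several delay-differential equations in turn. The number of stages can be large: the fermentation model in [1] has 1355. When the delays are unknown, they are usually estimated by minimizing a cost that depends on sampled states.

Differentiability with respect to delays has been studied for single-stage systems in, for example, [2–4], and a second-order theory is given in [5]. Liu, Loxton and Teo [1] treated multistage systems. They computed the gradient from auxiliary systems and passed it to a sequential quadratic programming code. Each gradient requires a simulation through all stages, so it matters how the number of gradients grows with the number $N$ of stages. This question is not addressed in [1].

General complexity theory gives a partial answer, because the gradient is $O(N)$-Lipschitz. For general smooth functions of one variable, the number of evaluations is logarithmic in the Lipschitz constant [6]. On a square, the deterministic complexity grows as its square root [7,8]. For $m$ delays and $v$ parameters with $m+v\ge2$, the method of [8] uses $O((N/\varepsilon)^{(m+v-1)/2})$ evaluations. Bounds free of this Lipschitz constant are available for Goldstein stationarity (see [9]), but that notion does not make the gradient small at the returned point.

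In this paper, we show that the true growth, at fixed tolerance and under uniform smoothness bounds, is $\log\log N$. Our lower bound (Theorem 4) uses switching sequences built from Golay's complementary pairs [10]. Its leading constant is attained by a randomized algorithm for every fixed $m$ and $v$ (Theorem 2). For one delay, that algorithm exceeds $\log_2\log_2N$ by only $O(\varepsilon^{-5}\log(1/\varepsilon))$ calls. We also determine how far the differentiability theorem of [1] can be strengthened uniformly in $N$ along one delay axis, up to a constant factor and uniform approximation (Theorems 1 and 3).

The closest antecedent of our analysis is the approximate intermediate value theorem of Green and Konyagin [11] for functions of bounded Fourier norm on $\mathbb Z/p\mathbb Z$. From their work we take the idea of an iteration that consumes Fourier mass, and the use of Dirichlet's principle to find a slowly varying progression.

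## 2 Problem formulation

Let $0=t_0<\dots<t_N=T$. As in [1], the state $x(t)\in\mathbb R^n$ is continuous and satisfies
$$\dot x(t)=f^i(t,z(t)),\quad t\in(t_{i-1},t_i),\qquad x(t)=\phi(t),\quad t\le0,\tag{1}$$
where $z(t)=(x(t),x(t-\alpha_1),\dots,x(t-\alpha_m),\zeta)$. The decision vector is $\theta=(\alpha,\zeta)\in\Omega:=[0,1]^{m+v}$. Given characteristic times $0<\tau_1<\dots<\tau_d<T$, the cost is
$$J(\theta)=\Phi(x(\tau_1),\dots,x(\tau_d)).$$

We fix $m\ge1$, $v\ge0$, $d\ge1$, $T>5$ and $L\ge1$. The letter $C$ and the $O$-notation hide constants depending only on these five numbers, while $C_\varepsilon$ may also depend on $\varepsilon$. The dimension $n$ is unrestricted. Vector norms are Euclidean unless marked otherwise, matrix norms are the induced ones, and $\log$ means $\log_2$.

**Assumption 1.** *Each $f^i$ is continuously differentiable. The quantities $|f^i(t,0)|$, $|\partial f^i/\partial t|$ and $|\partial f^i/\partial z|$ are at most $L$, and $\partial f^i/\partial z$ is $L$-Lipschitz in $z$.*

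**Assumption 2.** *The history $\phi$ is twice continuously differentiable, with $|\phi|,|\dot\phi|,|\ddot\phi|\le L$ on $[-1,0]$. The gradient of $\Phi$ is bounded by $L$ and is $L$-Lipschitz.*

These assumptions are stronger than those of [1]. If $\Phi$ were only continuously differentiable, the single stage $\dot x=\zeta_1$ would already produce arbitrary $C^1$ costs.

Let $\mathcal P_N$ be the class of instances with at most $N$ stages that satisfy both assumptions. Write $\partial_p=\partial/\partial\theta_p$. A point $\theta\in\Omega$ is *$\varepsilon$-stationary*, or an *$\varepsilon$-KKT point*, if for every $p$,
$$\partial_pJ(\theta)\le\varepsilon\ \text{ when }\theta_p>0,\qquad \partial_pJ(\theta)\ge-\varepsilon\ \text{ when }\theta_p<1.$$
A *call* at $\theta$ returns $J(\theta)$ and $\nabla J(\theta)$ exactly. This is the output of the procedure in [1, Section 3.3].

**Problem (S).** *Given $N$ and $\varepsilon$, find an $\varepsilon$-stationary point of an instance in $\mathcal P_N$ that is accessible only through calls.*

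Let $\mathcal D(N,\varepsilon)$ be the least worst-case number of calls of a deterministic algorithm for Problem (S). Define $\mathcal R(N,\varepsilon)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on every instance. Clearly $\mathcal R\le\mathcal D$.

## 3 Solving Problem (S)

This section proves the upper bounds. The lower bound, whose proof is independent of them, is in Section 4.

Let $\mathcal B$ be the space of real functions $g(s)=\int e^{\mathrm i\xi s}\,d\nu(\xi)$ on $\mathbb R$, where $\nu$ is a finite complex measure. The *Fourier norm* $\|g\|$ is the total variation of $\nu$. It dominates $\sup|g|$ and is invariant under invertible affine changes of $s$. If $\|g\|\le y$, then the polar decomposition of $\nu$ gives
$$g(s)=y\,\mathbb E\cos(\xi s+\beta)\tag{2}$$
for some random pair $(\xi,\beta)$. Any unused probability is placed at $(0,\pi/2)$.

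### 3.1 Gradient structure: Bounds independent of the number of stages

Let $\theta[p,s]$ denote $\theta$ with its $p$th coordinate replaced by $s$.

**Theorem 1** *There is $M\ge1$, depending only on $m,v,d,T,L$, such that every instance in $\mathcal P_N$ has the following properties.*

*(a) For all $p$ and all $\theta,\theta'\in\Omega$, we have $|\partial_pJ(\theta)|\le M$ and*
$$|\partial_pJ(\theta)-\partial_pJ(\theta')|\le M|\theta-\theta'|_\infty+MN|\theta_p-\theta'_p|.\tag{3}$$
*The last term can be omitted when $p>m$.*

*(b) For $p\le m$, the function $s\mapsto\partial_pJ(\theta[p,s])$ extends from $[0,1]$ to a member of $\mathcal B$ of norm at most $M$.*

*Proof* Put $\alpha_0=0$. Let $A_j(t)$ be the Jacobian of the active $f^i$ with respect to $x(t-\alpha_j)$. Let $\chi=\dot x$ on $[-1,T]$ and $\chi=0$ elsewhere. Gronwall's inequality gives $|x|,|\chi|\le C$ on $[-1,T]$. Thus $x$ is $C$-Lipschitz in time, and a second application shows that $z(t)$ is $C$-Lipschitz in $\theta$. The same follows for $A_j(t)$ and $\chi(t)$ at each fixed $t$.

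By [1, Theorems 1 and 2], the derivative $\Lambda=\partial_px$ exists, is continuous in time, vanishes for $t\le0$, and solves
$$\dot\Lambda(t)=\sum_{j=0}^mA_j(t)\Lambda(t-\alpha_j)+r_p(t).$$
Here $r_p(t)=-A_p(t)\chi(t-\alpha_p)$ if $p\le m$, and $r_p=\partial f^i/\partial\zeta_{p-m}$ otherwise.

Let $\nabla_l\Phi$ be the gradient of $\Phi$ with respect to $x(\tau_l)$. Define $\lambda$ on $[0,T]$ by the Volterra equation
$$\lambda(t)=\sum_{l:\,\tau_l>t}\nabla_l\Phi+\sum_{j=0}^m\int_{\min\{t+\alpha_j,T\}}^TA_j(s)^\top\lambda(s)\,ds.$$
Gronwall's inequality in reverse time shows that $\lambda(t)$ is bounded by $C$ and is $C$-Lipschitz in $\theta$. Multiplying the equation by $\dot\Lambda(t)$, integrating, and using Fubini's theorem gives
$$\partial_pJ=\sum_l\nabla_l\Phi\cdot\Lambda(\tau_l)=\int_0^T\lambda\cdot r_p\,dt.$$
This proves (a) for $p>m$. For $p\le m$, it reads
$$\partial_pJ(\theta)=\int_{\mathbb R}a(t,\theta)\cdot\chi(t-\alpha_p,\theta)\,dt,\tag{4}$$
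where $a=-A_p^\top\lambda$ on $[0,T]$ and $a=0$ elsewhere. Both $a$ and $\chi$ are bounded and $C$-Lipschitz in $\theta$. Moreover, $\chi$ is $C$-Lipschitz in time on each stage and on $[-1,0]$, so its total variation is at most $CN$. Hence (a) follows from (4).

For (b), vary only $s=\alpha_p$. The maps $s\mapsto a(\cdot,s)$ and $s\mapsto\chi(\cdot,s)$ are $C$-Lipschitz with values in $L^2(\mathbb R;\mathbb R^n)$. Extend them evenly and with period 2, and write
$$a=\sum_ka_ke^{\mathrm i\pi ks},\qquad \chi=\sum_l\chi_le^{\mathrm i\pi ls}.$$
Parseval's identity gives $\sum(1+k^2)\|a_k\|_{L^2}^2\le C$. Hence $\sum\|a_k\|_{L^2}\le C$, and likewise for $\chi$. The right side of (4) extends to the real function
$$\sum_{k,l}e^{\mathrm i\pi(k+l)s}\int a_k(t)\cdot\chi_l(t-s)\,dt.$$
By Plancherel's theorem and the Cauchy–Schwarz inequality, the $(k,l)$ term is the transform of a measure of total variation at most $\|a_k\|_{L^2}\|\chi_l\|_{L^2}$. Summing proves (b). $\square$

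### 3.2 Gradient structure: Abundance of small values

Throughout Subsections 3.2 and 3.3, $g\in\mathcal B$, $\|g\|\le y$ and $y\ge2$. Define
$$S_Hg(s)=\tfrac14\big(g(s-H)+2g(s)+g(s+H)\big).$$
The first lemma rests on the classical argument for Marchaud's inequality.

**Lemma 1** *If $|g(s+h)-g(s)|\ge2$ for some $s$, then $\|S_{2^bh}g\|\le\|g\|-(b+2)/6$ for some integer $b\ge0$.*

*Proof* The multiplier of $S_H$ is $\cos^2(\xi H/2)\in[0,1]$. Therefore
$$e_H:=\|g-S_Hg\|=\|g\|-\|S_Hg\|.$$
Let $\Delta_H=\sup_s|g(s+H)-g(s)|$. The identity
$$2\big(g(s+H)-g(s)\big)=g(s+H)-g(s-H)+4(S_Hg-g)(s)$$
gives $\Delta_H\le\Delta_{2H}/2+2e_H$. Since $g$ is bounded, iteration yields $2\le\sum_{b\ge0}2^{1-b}e_{2^bh}$. On the other hand, $\sum_{b\ge0}2^{1-b}(b+2)/6=2$. Thus $e_{2^bh}\ge(b+2)/6$ for some $b$. $\square$

**Lemma 2** *Let $Z=\{s\in[0,1]:|g(s)|\le1\}$.*

*(a) If $\{g>0\}$ and $\{g<0\}$ each have measure at least $\mu\in(0,1/4]$ in $[0,1]$, then $|Z|\ge\mu^22^{-12y}/12$.*

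*(b) If $\int_0^1g=0$, then $|Z|\ge2^{-20y}$.*

*Proof* (a) Let $\sigma=1$ where $g>0$, and $\sigma=-1$ elsewhere. We construct functions $g_i\in\mathcal B$ and numbers $\delta_i>0$ and $0\le l_i\le3\delta_i/\mu$ such that $\sigma g_i>1$ on $I_i=[l_i,1-l_i]$ outside a set of measure at most $\delta_i$. Start from $g_0=g$, $l_0=0$ and $\delta_0=|Z|$, which is positive by continuity.

Suppose $\delta_i\le\mu^2/12$, so that $l_i\le\mu/4$. Put
$$\psi(h)=\big|\{s:\ s,s+h\in I_i,\ \sigma(s)\ne\sigma(s+h)\}\big|,\qquad h\ge0.$$
This function is continuous and subadditive, and it vanishes at $0$ and on $[1,\infty)$. Its integral is the product of the measures of the two sign sets in $I_i$. That product is at least $(\mu/2)(1/3)=\mu/6$.

Since $3\delta_i<\mu/6$, there is a least $h$ with $\psi(h)=3\delta_i$. Subadditivity gives $\mu/6\le\max\psi\le6\delta_i/h$, so $h\le36\delta_i/\mu$.

Because $\psi(h)>2\delta_i$, some pair $s,s+h$ of opposite signs avoids the exceptional set. Lemma 1 therefore applies to $g_i$. With the resulting $b$ and $H=2^bh$, set
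$$g_{i+1}=S_Hg_i,\qquad l_{i+1}=l_i+H,\qquad \delta_{i+1}=4^{b+2}\delta_i.$$
For $s\in I_{i+1}$, we have $\sigma(s)g_{i+1}(s)>1$ whenever $s-H,s,s+H$ are all nonexceptional and have the same sign. The remaining points have measure at most
$$3\delta_i+2\psi(H)\le(3+6\cdot2^b)\delta_i\le\delta_{i+1}.$$
Also $l_{i+1}\le(3+36\cdot2^b)\delta_i/\mu\le3\delta_{i+1}/\mu$. This completes the step.

Each step lowers the norm by at least $(b+2)/6$, so the numbers $b+2$ sum to at most $6y$. The construction must therefore stop, and at that point $\mu^2/12<\delta_i\le4^{6y}|Z|$.

(b) We may assume $|Z|<1/2$. The positive and negative parts of $g$ then each have integral at least $1/4$ over $[0,1]$. Apply (a) with $\mu=1/(4y)$, and use $192y^2\le2^{8y}$. $\square$

### 3.3 Searching along one delay axis

We first transfer Lemma 2 to a finite set, using Maurey's sampling argument in the manner of [12]. Put $k=\lceil60y^3\rceil$ and $Q=\lceil2\pi y\rceil^k$. For an integer $P\ge Q$, a *class* is a residue class of $\{0,\dots,P-1\}$ modulo some $q\le Q$.

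**Lemma 3** *Let $u\in\mathcal B$ with $\|u\|\le y$. If the average of $u$ over every class lies in $[-2,2]$, then $|u(j)|\le8$ for some $j\in\{0,\dots,P-1\}$.*

*Proof* Put $\rho=2^{-40y}$. Draw $k$ independent pairs from the representation (2) of $u$, and let $\tilde u(j)=(y/k)\sum_i\cos(\xi_ij+\beta_i)$. Hoeffding's inequality gives
$$\Pr\big(|\tilde u(j)-u(j)|>1\big)\le2e^{-k/(2y^2)}\le\rho/2.$$
Fix a sample for which at most $\rho P/2$ indices are *bad* in this sense.

By Dirichlet's principle, there is $q\le Q$ such that each $q\xi_i$ is congruent modulo $2\pi$ to some $\xi_i'\in[-1/y,1/y]$. Choose a class $\{a+qt:0\le t<\ell\}$ with at most $\rho\ell/2$ bad indices. The function
$$G(t)=\frac yk\sum_i\cos(\xi_i't+\xi_ia+\beta_i)$$
is 1-Lipschitz and equals $\tilde u(a+qt)$ at integers $t$. Its mean $\bar G$ over $[0,\ell]$ therefore satisfies $|\bar G|\le2+1+y\rho+1\le5$.

Since $\|G-\bar G\|\le2y$, Lemma 2(b) shows that $|G|\le6$ on a subset of $[0,\ell]$ of measure at least $\rho\ell$. This subset meets a cell $[t,t+1)$ for which $a+qt$ is not bad. Then $|G(t)|\le7$ and $|u(a+qt)|\le8$. $\square$

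The next proof uses an entropy potential familiar from online learning [13].

**Lemma 4** *If $|\int_0^1g|\le1/2$, then a randomized method using $O(y^5\log y)$ values of $g$ finds $s\in[0,1]$ with $|g(s)|\le10$, with probability at least $1-1/(6m)$.*

*Proof* Let $\kappa=c/(my)$, where $c$ is a small absolute constant, and let $P=\lceil Q^3/\kappa^4\rceil$. Choose $\omega$ uniformly in $[1-\kappa,1]$ and put $u(j)=g(\omega j/P)$. We claim that for every $\xi\in\mathbb R$,
$$\mathbb E\max_{\text{classes }W}\Big|\frac1{|W|}\sum_{j\in W}e^{\mathrm i\xi\omega j/P}-\int_0^1e^{\mathrm i\xi s}ds\Big|\le C\kappa,\tag{5}$$
with $C$ absolute.

If $|\xi|\le\kappa P/Q$, each class average is within $\kappa$ of the mean of $e^{\mathrm i\xi s}$ over an interval whose endpoints are within $\kappa$ of $0$ and $1$. This gives (5).

If $|\xi|>\kappa P/Q$, the integral has modulus at most $2\kappa$. Every class has at least $P/(2Q)$ elements. Summing a geometric series shows that all class averages modulo $q$ have modulus at most $\kappa$, unless $\xi\omega q/(2\pi P)$ is within $Q/(\kappa P)$ of an integer. That variable is uniform on an interval of length at least $\kappa^2/(2\pi Q)$. The exception therefore has probability at most $CQ^2/(\kappa^3P)\le C\kappa/Q$. A union bound over $q$ proves (5).

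Integrate (5) against $|\nu|$ and apply Markov's inequality. With probability at least $1-1/(6m)$, all class averages of $u$ lie in $[-1,1]$. Assume that this happens.

Let $F=\lceil\pi Py\rceil$, and consider the $F^2$ pairs $(\xi,\beta)$ of multiples of $2\pi/F$ in $[0,2\pi)$. For a probability vector $w$ on these pairs, put
$$u_w(j)=y\sum w_{\xi,\beta}\cos(\xi j+\beta).$$
Rounding in (2) gives a vector $w^*$ with $|u_{w^*}(j)-u(j)|\le1$ for $0\le j<P$. Let $\Pi$ be the compact convex set of those $w$ for which all class averages of $u_w$ lie in $[-2,2]$. Then $w^*\in\Pi$.

Now repeat the following. Take the element $w$ of $\Pi$ of greatest entropy, choose $j$ with $|u_w(j)|\le8$ by Lemma 3, and evaluate $u(j)$. Stop if $|u(j)|\le10$. Otherwise, intersect $\Pi$ with $\{w':|u_{w'}(j)-u(j)|\le1\}$.

The new set still contains $w^*$, and each of its elements has $\ell^1$-distance more than $1/y$ from $w$. Entropy is 1-strongly concave in the $\ell^1$-norm, by Pinsker's inequality. The maximal entropy therefore falls by at least $1/(2y^2)$ in each round. Hence at most $1+4y^2\ln F=O(y^5\log y)$ evaluations are needed, and we abandon any run that exceeds this number or cannot continue. $\square$

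For deterministic algorithms we use a different search.

**Lemma 5** *Suppose that $g(0)g(1)<0$ and that $g$ is $K$-Lipschitz on $[0,1]$, with $K\ge4$. Then a deterministic method using $2^{O(y^2)}\log\log K$ values of $g$ finds $s\in[0,1]$ with $|g(s)|\le1$.*

*Proof* The method stops as soon as it sees such a value. First evaluate $g$ at the multiples of $1/4$. After a reflection if necessary, the signs differ at $s_1$ and $s_1+h_1$, where $h_1=1/4$ and $s_1\in\{0,1/4\}$. Put $E_1=\{s_1,s_1+h_1\}$.

In round $i$, we have a set $E_i$ of evaluated points with $\max E_i+2h_i\le1$. It contains a pair $s_i,s_i+h_i$ of opposite signs. Call a step $h$ *safe* if $g(s)g(s+h)>0$ for all $s\in E_i$. The step $h_i$ is unsafe, while steps of size at most $1/K$ are safe. Binary search on the exponent finds a safe power of two $h_{i+1}\le h_i/2$ such that $2h_{i+1}$ is unsafe. This requires no monotonicity and uses $O(|E_i|\log\log K)$ values.

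Let $s\in E_i$ witness that $2h_{i+1}$ is unsafe. Put
$$s_{i+1}=s+h_{i+1},\qquad E_{i+1}=E_i\cup(E_i+h_{i+1})\cup\{s+2h_{i+1}\},$$
and evaluate $g$ on $E_{i+1}$. The stated properties persist, and $|E_{i+1}|\le2|E_i|+1$.

Suppose that $E_r$ is completed without stopping. Adding any subsum of $h_{i+1},\dots,h_r$ to $s_i$ or to $s_i+h_i$ preserves the sign of $g$, and $|g|>1$ at the resulting point. Averaging over these subsums and subtracting the two averages gives
$$1<\int b_i\,d|\nu|,\qquad b_i(\xi)=|\sin(\xi h_i/2)|\prod_{j=i+1}^r|\cos(\xi h_j/2)|.$$
The sum $\sum_ib_i^2$ telescopes and is at most 1. Thus $\sum_ib_i\le\sqrt r$, so $r<y\sqrt r$. The method therefore stops within $y^2+1$ rounds. $\square$

### 3.4 A computational procedure

**Theorem 2** *For $N\ge4$ and $0<\varepsilon\le1/2$,*

*(a) $\mathcal R(N,\varepsilon)\le m\log\log N+C\varepsilon^{-5}\log(1/\varepsilon)$;*

*(b) $\mathcal R(N,\varepsilon)\le\log\log N+C_\varepsilon(\log\log N)^{3/4}$;*

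*(c) $\mathcal D(N,\varepsilon)\le C_\varepsilon\log\log N$.*

*Proof* Put $\delta=\varepsilon/50$ and $\eta=1/\lceil M/\delta\rceil$. Given a base point $\theta^*$, write $g_p(s)=\partial_pJ(\theta^*[p,s])$. Its average $\bar g_p(I)$ over an interval $I$ is determined by two values of $J$.

Call $s\in[0,1]$ *acceptable for $p$* if $|s-\theta^*_p|\le\eta$ and
$$g_p(s)\le40\delta\ \text{ unless }s=0,\qquad g_p(s)\ge-40\delta\ \text{ unless }s=1.$$
By (3), moving the other coordinates by at most $\eta$ changes $\partial_pJ$ by at most $\delta$. Any vector of acceptable coordinates is therefore $\varepsilon$-stationary.

(a) We use three steps.

**Step 1.** On the grid of mesh $\eta$ in $\Omega$, move to an adjacent point as long as this lowers $J$ by more than $\delta\eta$. After $O(\varepsilon^{-2})$ calls we reach a point $\theta^*$ with
$$\bar g_p([\theta_p^*-\eta,\theta_p^*])\le\delta,\qquad \bar g_p([\theta_p^*,\theta_p^*+\eta])\ge-\delta,\tag{6}$$
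whenever these intervals lie in $[0,1]$. For $p>m$, Theorem 1(a) shows that $\theta_p^*$ is acceptable.

**Step 2.** For each $p\le m$, find either an acceptable point or an interval $I$ within distance $\eta$ of $\theta_p^*$ with $|\bar g_p(I)|\le2\delta$.

If $0<\theta_p^*<1$, slide an interval of length $\eta$ between the two positions in (6). Its average is $2M/\eta$-Lipschitz in the position. Either one of the two positions works, or bisection finds $I$ in $O(\log(1/\varepsilon))$ calls.

Otherwise, by symmetry, let $\theta_p^*=0$. If $g_p(0)\ge-2\delta$, then $0$ is acceptable. If not, call $h$ *low* when $\bar g_p([0,h])<-\delta$, and *high* otherwise. By (6), $\eta$ is high. By (3), every $h\le\eta/(2N)$ is low. Put $q=\lceil\log\log2N\rceil$. Binary search over the scales $2^{-i}\eta$, $0\le i\le2^q$, uses $q$ calls and finds a low $h$ with $2h$ high. The function $s\mapsto\bar g_p([0,s])$ is $2M/h$-Lipschitz on $[h,2h]$, so $O(\log(1/\varepsilon))$ further calls give $I$.

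**Step 3.** Apply Lemma 4 to $g_p/(4\delta)$ on each interval $I$, rescaled to $[0,1]$. Theorem 1(b) permits $y=M/(4\delta)$. With probability at least $5/6$, all the returned points are acceptable.

Adding the numbers of calls proves (a).

(b) We run the binary searches of Step 2 simultaneously. To test a scale $h$ for coordinate $p$, choose $s_p$ uniformly in $[0,h]$. One call, with all the tested coordinates inserted into $\theta^*$, gives every $g_p(s_p)$ to within $\delta$. If the returned value has modulus at most $4\delta$, then $s_p$ is acceptable and coordinate $p$ is finished. Otherwise $|g_p(s_p)|>3\delta$ and its sign is known. We then guess that $h$ is high if the sign is positive, and low if it is negative.

Let $a$ be the fraction of $[0,h]$ on which $|g_p|\le3\delta$. Let $\mu$ and $\mu'$ be the fractions on which $|g_p|>3\delta$ and the sign gives a wrong or a right guess, respectively. The test finishes the coordinate with probability at least $a$, and guesses wrongly with probability at most $\mu$.

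If $a<1/4$, the definition of high and low gives
$$-\delta\le M\mu'+3\delta a-3\delta(1-a-\mu'),$$
and hence $\mu'\ge\delta/(4M)$. Both signs then occupy a fraction at least $\mu\delta/(4M)$. By Lemma 2(a), we have $a\ge c_\varepsilon\mu^2$ in all cases, with $c_\varepsilon>0$ independent of $N$.

For one coordinate, let $\mu_t$ be the value of $\mu$ at test $t$, with $\mu_t=0$ once the coordinate is finished. A coordinate finishes at most once, so $\mathbb E\sum_t\mu_t^2\le1/c_\varepsilon$. By the Cauchy–Schwarz inequality, its expected number of wrong guesses is at most $\sqrt{q/c_\varepsilon}$.

Divide the $q$ tests into blocks of length at most $B=\lceil q^{1/4}\rceil$. After each block, use at most $2m$ calls to check that every unfinished search still has a low fine endpoint and a high coarse endpoint. If a search fails the check, redo its block with exact tests, at a cost of at most $B$ calls. A failure requires a wrong guess. By Markov's inequality, with probability at least $5/6$ the total is at most
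$$q+2m\lceil q/B\rceil+6mB\sqrt{q/c_\varepsilon}\le q+C_\varepsilon q^{3/4}.$$
Abort if this budget is exceeded, and otherwise finish as in (a). The success probability is at least $2/3$.

(c) Evaluate $\nabla J$ on the whole grid, and let $V$ be its piecewise multilinear interpolant. By Brouwer's theorem, the map $\theta\mapsto\operatorname{Proj}_\Omega(\theta-V(\theta))$ has a fixed point $\theta^*$. Thus $V_p(\theta^*)\le0$ if $\theta_p^*>0$, and $V_p(\theta^*)\ge0$ if $\theta_p^*<1$.

The number $V_p(\theta^*)$ is a convex combination of the values $\partial_pJ(u)$ at the vertices $u$ of the smallest grid face containing $\theta^*$. If $p>m$ or $\theta_p^*\in\{0,1\}$, these values are within $\delta$ of $g_p(\theta_p^*)$, so $\theta_p^*$ is acceptable.

Otherwise $V_p(\theta^*)=0$, and there are vertices $u,u'$ with $g_p(u_p)\le\delta$ and $g_p(u'_p)\ge-\delta$. Either one of these two values has modulus at most $\delta$, or their signs differ. In the latter case, apply Lemma 5 to $g_p/\delta$ between $u_p$ and $u_p'$. After rescaling, we may take $y=M/\delta$ and $K=2N$. $\square$

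## 4 Worst-case examples

All our examples have the following form. Let $u,w:[0,2]\to\mathbb R^{n-1}$ be step functions with $|u|,|w|\le1$, extended by zero. Write $x=(X,Y)\in\mathbb R^{n-1}\times\mathbb R$, take $\phi=0$, and set
$$\dot X(t)=u(t),\qquad \dot Y(t)=-w(t)\cdot X(t-\alpha_1),\qquad 0<t<2.\tag{7}$$
Let $\bar x$ be the value of $x(2)$ for $\alpha_1=0$, so that $|\bar x|\le\sqrt8$. On $(2,T)$ we use one more stage, $\dot x=-\bar x/3$. The cost is $J=Y(5)$.

Every stage is affine and time-invariant, and Assumptions 1 and 2 hold. Furthermore, $J$ depends only on $\alpha_1$, and
$$J(0)=0,\qquad \partial_1J(\theta)=\int w(t)\cdot u(t-\alpha_1)\,dt.\tag{8}$$
Since $X(5)=0$, revealing the whole of $x(5)$ and its sensitivities would give an algorithm no extra information.

### 4.1 Prescribing the delay derivative

The following result is a converse to Theorem 1(b).

**Theorem 3** *Let $g\in\mathcal B$ with $\|g\|\le1$, and let $\delta>0$. For some $n$ and $N$, a system of the form (7) satisfies $|\partial_1J(\theta)-g(\alpha_1)|\le\delta$ on $\Omega$.*

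*Proof* By (2), $g$ is uniformly approximable on $[0,1]$ by finite convex combinations $\sum_jc_j\cos(\xi_js+\beta_j)$. For each term, introduce the two-dimensional blocks
$$u_j(t)=\sqrt{c_j}\,(\cos\xi_jt,\ \sin\xi_jt)\,1_{[0,2]}(t),$$
$$w_j(t)=\sqrt{c_j}\,\big(\cos(\xi_jt+\beta_j),\ \sin(\xi_jt+\beta_j)\big)\,1_{[1,2]}(t).$$
Then $|u|,|w|\le1$, and the integral in (8) equals the chosen combination. Finally, replace $u$ and $w$ by sufficiently fine piecewise constant samples. $\square$

### 4.2 A lower bound for Problem (S)

Calls return exact values, so the lower bound needs exact realizations. Put $\operatorname{tri}(s)=\max\{0,1-|s|\}$. A *pattern of mesh $h=2^{-j}$* is a function
$$\sum_{i=0}^{1/h}p_i\operatorname{tri}(s/h-i),\qquad\text{with }\sum_i|p_i|\le8.$$

**Lemma 6** *Suppose that, on $[0,1]$, the function $g-1$ is a sum of $k+1$ patterns whose smallest mesh is $h$. If $\varepsilon(2k+3)\le1/8$, then some system (7) with $n=2k+4$ and at most $2/h+1$ stages has $\partial_1J=2\varepsilon g(\alpha_1)$.*

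*Proof* We recall Golay's construction [10]. Starting from $A=B=1$, replace two polynomials with $\ell$ coefficients by $A+z^\ell B$ and $A-z^\ell B$. All coefficients are $\pm1$, and at length $\ell$ we have $|A|^2+|B|^2=2\ell$ on the unit circle. Thus the two coefficient autocorrelations cancel at every nonzero shift.

For a pattern of mesh $1/\ell$, let $G(t)\in\mathbb R^2$ be the pair of $i$th coefficients when $t\in[i/\ell,(i+1)/\ell)$, $0\le i<\ell$, and let $G=0$ outside $[0,1)$. Then
$$\int G(t)\cdot G(t-s)\,dt=2\operatorname{tri}(\ell s).$$
Consequently, the blocks $u=G$ and $w=\frac12\sum_ip_iG(\cdot-i/\ell)$ produce the pattern in (8). The scalar blocks $u=1_{[0,2]}$ and $w=1_{[1,2]}$ produce the constant 1.

Stacking all blocks gives $|u|^2\le2k+3$ and $|w|^2\le32(k+1)+1\le16(2k+3)$. Divide $u$ by $\sqrt{2k+3}$ and multiply $w$ by $2\varepsilon\sqrt{2k+3}$. Both are then bounded by 1, and all their jumps occur at multiples of $h$. $\square$

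We now hide the stationary points twice: first at an unknown scale near a bound, and then at an unknown position within that scale. The second device is a nested version of the binary-search lower bound in [6].

**Theorem 4** *For $N\ge32$ and $0<\varepsilon\le1/24$,*
$$\mathcal R(N,\varepsilon)\ge\log\log N+\tfrac1{40}\min\{1/\varepsilon,\log N\}-6.$$
*This holds already for the affine systems (7) with $n=O(1/\varepsilon)$. Among these, the systems with $n=4$ alone require $\log\log N-5$ calls.*

*Proof* Put
$$S=\Big\lfloor\frac{\log N}4\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac1{16\varepsilon}-\frac32,\ \frac{\log N}{12}\Big\}\Big\rfloor.$$
We construct one instance for each $r\in\{1,\dots,S\}$ and $\sigma\in\{0,1\}^k$.

Let $h=4^{-r}$. Let $g_0$ be piecewise linear, with values $-1,-1,1,4,1$ at $0,h,2h,3h,4h$, and equal to 1 on $[4h,1]$. Then $g_0-1$ is a pattern, and $g_0$ rises linearly from $-1$ to $1$ on $I_0=[h,2h]$.

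Suppose that $g_{j-1}$ rises linearly from $-1$ to $1$ on $I_{j-1}$. Divide this interval into eight equal cells. Obtain $g_j$ by replacing the nine nodal values with
$$\begin{cases}(-1,-4,-1,1,1,1,1,1,1),&\sigma_j=0,\\ (-1,-1,-1,-1,-1,-1,1,4,1),&\sigma_j=1.\end{cases}$$
Let $I_j$ be the third cell in the first case and the sixth cell in the second. The difference $g_j-g_{j-1}$ is a pattern with $\sum|p_i|=15/2$. It is supported in $I_{j-1}$ and has integral zero.

Lemma 6 realizes $J=2\varepsilon\int_0^{\alpha_1}g_k$ with at most
$$2\cdot4^S8^k+1\le2N^{3/4}+1\le N$$
stages. Identify each call with its value of $\alpha_1$. The instance has three properties.

1. Every $\varepsilon$-stationary point lies in the interior of $I_k$. Indeed, $|g_k|\ge1$ elsewhere, $g_k(0)=-1$ and $g_k(1)=1$.
2. A call at $s\le h$ returns $(J,\partial_1J)=(-2\varepsilon s,-2\varepsilon)$. A call at $s\ge4h$ returns $(2\varepsilon s,2\varepsilon)$.
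3. Outside the interior of $I_j$, the answers depend only on $r$ and $\sigma_1,\dots,\sigma_j$.

Consider a deterministic algorithm making at most $q$ calls, and count its output as one further call. We encode each instance on which it succeeds.

Let $i$ be the number of calls made before the first call in $(4^{-r},4^{1-r})$. Record, as a string of $i$ bits, which answer in property 2 each of them received. This string determines the next call. It therefore determines $r$, because the intervals $(4^{-r},4^{1-r})$ are disjoint.

From that call on, suppose that $\sigma_1,\dots,\sigma_j$ are known, starting with $j=0$, and proceed as follows until $j=k$.

- If the current call is outside the interior of $I_j$, property 3 determines its answer, and we pass to the next call.
- If it is inside, we say that it *predicts* $\sigma_{j+1}=0$ when it lies in the left half of $I_j$, and $\sigma_{j+1}=1$ otherwise. We record whether the prediction is wrong, increase $j$, and examine the same call again.

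By property 1, a successful run reaches $j=k$. Hence the initial string and the set of wrongly predicted levels determine $(r,\sigma)$.

After a wrong prediction, the current call lies outside the new interval. Different wrong predictions thus belong to different calls, and none belongs to the successful output. If there are $e$ of them, then $i+e\le q$. The number of instances solved is therefore at most
$$\sum_{e=0}^k\binom ke2^{q-e+1}=2^{q+1}(3/2)^k.$$

For a randomized algorithm, some choice of the random seed solves at least two thirds of the $S2^k$ instances. It follows that
$$q\ge\log S+k\log(4/3)-\log3.$$
Now use $S\ge(\log N)/8$, $\log(4/3)>2/5$ and $k\ge\min\{1/\varepsilon,\log N\}/16-5/2$. For the last assertion, repeat the argument with $k=0$. $\square$

*Remark 1* For $k=0$ and $\varepsilon=1/24$, the example has at most $2\cdot4^r+1$ stages, and $\partial_1J$ has slope $4^r/6$ on $I_0$. The factor $N$ in (3) is therefore of the right order.

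*Remark 2* Let $\varepsilon\le1/24$, and suppose that $J$ takes equal values at the ends of a segment parallel to the $p$th delay axis. By Theorem 1(b) and Lemma 2(b), $|\partial_pJ|\le\varepsilon$ on a fraction at least $2^{-20M/\varepsilon}$ of the segment, whatever the number of stages. This is sharp up to the constant in the exponent. On the segment $I_0$ above, with $N$ large, the fraction is at most $8^{-k}$ with $k=\lfloor1/(16\varepsilon)-3/2\rfloor$.

## 5 Conclusions

Under Assumptions 1 and 2, with $m,v,d,T,L$ and $\varepsilon\le1/24$ fixed, Theorems 2 and 4 give
$$\lim_{N\to\infty}\frac{\mathcal R(N,\varepsilon)}{\log_2\log_2N}=1,\qquad \mathcal D(N,\varepsilon)=\Theta(\log\log N).$$
Thus no optimizer that uses only the costs and gradients of [1] can reach an $\varepsilon$-KKT point in a number of calls independent of $N$, but the unavoidable growth is only doubly logarithmic. In the randomized procedure, this growth arises only when a delay lies at one of its bounds after Step 1.

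The upper bounds count exact calls and ignore the computation between them. Their constants are large, so they establish sharpness of the lower bound and are not proposed as practical solvers. We have not determined the leading constant for deterministic algorithms. For one delay and $N\ge2^{1/\varepsilon}$, the excess $\mathcal R(N,\varepsilon)-\log_2\log_2N$ lies between $1/(40\varepsilon)-6$ and $O(\varepsilon^{-5}\log(1/\varepsilon))$, and its exact order remains open.
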